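# HOW SHORT CAN A PROOF OF THE EXPOSURE–COST FRONTIER BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it take to show that a linear smoother gains more from signal than it loses to noise? The exposure–cost frontier of *When Are Feature Crosses Discoverable?* gives a sufficient condition that holds simultaneously over a weighted family of smoothers. Its original proof bounds a quadratic and a linear Gaussian fluctuation separately, then absorbs the linear one into the signal. We give a proof in which the linear fluctuation is never estimated. A one-line identity shows that a certain quadratic polynomial is nonnegative. One Gaussian integral and Markov's inequality then give the full theorem, with the explicit constant $C_0=2$ and without quoting any concentration theorem. A tuned version of the argument gives $C_0=1$, which is optimal, and raises the exposure coefficient from $1/4$ to $4/9$.

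## 1 INTRODUCTION

Anonymous (2027) studies when a feature cross, fitted to the residuals of a trained predictor, improves that predictor. The paper's main result on fitting is its Theorem 3.2, the *sufficient exposure–cost frontier*. With high probability, every candidate smoother gains at least a quarter of the signal it exposes, less a cost for fitting noise and for searching among candidates.

The gain is a quadratic polynomial in Gaussian noise. Its linear part is the awkward one, because it grows with the signal while the cost in the theorem does not. The original proof isolates this part, bounds its variance by the exposure, applies a Gaussian tail bound, and absorbs the deviation into the signal term. It treats the quadratic part on a second event, using the Laurent–Massart inequality.

We instead measure the shortfall of the gain from a suitable baseline. This shortfall never exceeds half the squared norm of the noise. Its exponential moment is therefore bounded by a determinant that does not involve the signal. The complete proof occupies Appendices B.1 and B.2. Section 4 adds optimal constants and is not needed for the original theorem.

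**Related work.** Separate control of linear and quadratic noise terms is standard for linear smoothers (Arlot & Bach, 2009), with the quadratic term handled as in Laurent & Massart (2000). The shortest alternative route we know uses a joint bound for the two terms (Bechar, 2009, Lemma 0.2; Hsu et al., 2011, Lemma 1). That route needs only one event, but it still tracks the linear coefficient and compares it with the exposure. Dai et al. (2014) and Bellec (2018) use exponential moments in which a negative quadratic term absorbs the fluctuations of affine estimators.

The closest precedent for our integration step is Tu & Boczar (2023, Lemma 2.1). They bound the Laplace transform of a nonnegative Gaussian quadratic polynomial by completing the square and discarding a nonnegative constant. We use the same device for an upper tail, including the exponent of the Gaussian density in the polynomial. The exponential Markov argument and the weighted union bound are classical (see Birgé & Massart, 2001). Our contribution is the choice of baseline that makes these steps sufficient, together with the optimal constants.

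## 2 A POINTWISE VIEW OF THE GAIN

We keep the model and notation of Anonymous (2027, Section 3.1). The observation is

$$y=\mu+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_n),$$

with $\mu\in\mathbb R^n$ and $\sigma>0$ fixed. Each index $T$ in a finite or countable set carries a deterministic symmetric matrix $0\preceq A_T\preceq I_n$ and a deterministic weight $\pi(T)>0$, where $\sum_T\pi(T)\le1$. The gain of candidate $T$ is

$$G_T(y;\mu)=\mu^\top A_Ty-\tfrac12y^\top A_T^2y.$$

For $0<\delta<1$, its costs are

$$v_T=\operatorname{tr}(A_T^2),\qquad L_T=\log\frac1{\pi(T)\delta}>0,\qquad \Theta_T=v_T+\sqrt{v_TL_T}+L_T.$$

Its exposure is

$$E_T=\mu^\top(2A_T-A_T^2)\mu,$$

which the source writes as $\rho^2e_T^{\mathrm{gain}}(\mu)$.

**Lemma 2.1** (Shortfall identity)**.** *For every $T$ and every $y\in\mathbb R^n$,*

$$\mu^\top A_T\mu-2G_T(y;\mu)=(y-\mu)^\top A_T(y-\mu)-y^\top(A_T-A_T^2)y\le\|y-\mu\|^2.$$

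The baseline is thus $\frac12\mu^\top A_T\mu$, which is at least $E_T/4$. Used directly, the inequality would charge for all $n$ noise directions. We use it only to determine the sign of a constant in a Gaussian integral. The size of that integral is then governed by the quadratic part of the gain, which supplies the smaller cost $\operatorname{tr}(A_T^2)$.

## 3 ONE GAUSSIAN INTEGRAL GIVES THE FRONTIER

**Theorem 3.1** (Exposure–cost frontier with an explicit constant)**.** *With probability at least $1-\delta$, all candidates $T$ satisfy*

$$G_T(y;\mu)\ \ge\ \tfrac12\mu^\top A_T\mu-\sigma^2(v_T+2L_T)\ \ge\ \tfrac14E_T-C_0\sigma^2\Theta_T,\qquad C_0=2. \tag{1}$$

*On this event, for any $C_1>4C_0$, each candidate with $E_T/\sigma^2\ge C_1\Theta_T$ has $G_T(y;\mu)>0$.*

This contains Theorem 3.2 of Anonymous (2027), which asserts the outer inequality and its consequence for some universal $C_0$ and for $\delta\le1/2$.

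Table 1 compares the arguments. The bounds for quadratic forms imported by the first two routes are themselves proved with a Gaussian integral and an estimate of a logarithm, and Markov's inequality turns them into tail bounds. Our proof carries out those steps once, at a fixed exponent, and needs only Lemma 2.1 in addition.

Table 1: Ingredients of three routes to the frontier. Each ends with a union bound over $T$.

| | Original proof | Via a joint linear–quadratic bound | This paper |
|---|---|---|---|
| Imported bounds | Laurent–Massart and Gaussian tail | Bechar or Hsu et al. | None |
| Events per candidate | Two | One | One |
| Variance of the linear term compared with $E_T$ | Yes | Yes | No |
| Linear deviation absorbed into the signal | Yes | Yes | No |

## 4 WHY THE BEST COST CONSTANT IS ONE

The proof of Theorem 3.1 chooses its baseline and its exponent for convenience. Tuning both gives a stronger bound.

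**Theorem 4.1** (Sharp frontier)**.** *With probability at least $1-\delta$, all candidates $T$ satisfy*

$$G_T(y;\mu)\ \ge\ \mu^\top A_T(I_n+A_T)^{-1}\mu-\sigma^2\Big(\tfrac12v_T+\sqrt{v_TL_T}+L_T\Big)\ \ge\ \tfrac49E_T-\sigma^2\Theta_T.$$

On this event, $E_T/\sigma^2>\frac94\Theta_T$ suffices for positive gain. One-dimensional examples show that neither constant in the last bound can be improved while the other is held fixed.

**Proposition 4.2** (Optimality of the constants)**.** *Let $c,C>0$. Suppose that, in every instance of the model and for every $0<\delta\le1/2$, the bounds $G_T\ge cE_T-C\sigma^2\Theta_T$ hold simultaneously with probability at least $1-\delta$. Then $C\ge1$. If $C=1$, then $c\le4/9$.*

## 5 CONCLUSION

The exposure–cost frontier follows from a pointwise bound on the shortfall of the gain. That bound removes the signal from the exponential moment, so the linear fluctuation needs no separate analysis. The baseline gives the exposure term, a determinant gives the noise-fitting cost, and Markov's inequality gives the search cost.

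## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs do not rely on numerical computation.

## REFERENCES

Anonymous. When are feature crosses discoverable? Manuscript under double-blind review for ICLR, 2027.

Sylvain Arlot and Francis Bach. Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884, 2009.

Ikhlef Bechar. A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595, 2009.

Pierre C. Bellec. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46(1), 2018. arXiv:1410.0346.

Lucien Birgé and Pascal Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.

Dong Dai, Philippe Rigollet, Lucy Xia, and Tong Zhang. Aggregation of affine estimators. *Electronic Journal of Statistics*, 8, 2014. arXiv:1311.2799.

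Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. arXiv:1110.2842, 2011.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

Stephen Tu and Ross Boczar. An elementary proof of anti-concentration for degree two non-negative Gaussian polynomials. arXiv:2301.05992, 2023.

## A APPENDIX OVERVIEW

Appendices B.1 and B.2 prove the frontier. Appendices B.3 and B.4 establish the optimal constants, and Appendix C records the scope of the results. Whenever a candidate $T$ is fixed, we omit its subscript.

## B PROOFS

### B.1 Proof of Lemma 2.1

*Proof.* Both sides of the identity expand to $\mu^\top A\mu-2\mu^\top Ay+y^\top A^2y$. The inequality holds because $A^2\preceq A\preceq I_n$. □

### B.2 Proof of Theorem 3.1

*Proof.* Dividing $\mu$ and $y$ by $\sigma$ reduces the claim to $\sigma=1$. Fix $T$, and for $x\in\mathbb R^n$ put

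$$W(x)=\mu^\top A\mu-2G(\mu+x;\mu),\qquad q(x)=\|x\|^2-\tfrac12W(x).$$

Lemma 2.1 gives $W(x)\le\|x\|^2$, so $q\ge0$. The degree-two part of the polynomial $q$ is $x^\top Mx$, where $M=I_n-\frac12A^2\succ0$. Expanding $q$ about its minimizer $x_0$ gives

$$q(x)=q(x_0)+(x-x_0)^\top M(x-x_0)\ \ge\ (x-x_0)^\top M(x-x_0).$$

Hence

$$\mathbb E\,e^{W(\xi)/4}=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-q(x)/2}\,dx\ \le\ (\det M)^{-1/2}\ \le\ e^{v/2}.$$

The last step applies $(1-s/2)^{-1}\le1+s\le e^s$ to each eigenvalue $s\in[0,1]$ of $A^2$. By Markov's inequality,

$$\Pr\big(W(\xi)>2v+4L\big)\le e^{-L}=\pi(T)\delta.$$

Summing over $T$ proves the first inequality in (1). The second follows from $E_T\le2\mu^\top A_T\mu$ and $v_T+2L_T\le2\Theta_T$. If $E_T/\sigma^2\ge C_1\Theta_T$ with $C_1>4C_0$, then (1) gives $G_T\ge(C_1/4-C_0)\sigma^2\Theta_T>0$. □

### B.3 Proof of Theorem 4.1

*Proof.* Again take $\sigma=1$ and fix $T$. If $v=0$, then $A=0$ and the bounds hold surely, so assume $v>0$. Put $u=(I_n+A)^{-1}\mu$, and now let

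$$W(x)=2\mu^\top Au-2G(\mu+x;\mu).$$

We have $(I_n-A^2)u=(I_n-A)\mu$ and $u^\top(I_n-A)\mu=\|\mu\|^2-2\mu^\top Au$. Writing $y=\mu+x$ and expanding with these relations gives

$$W(x)=\|x\|^2-(y-u)^\top(I_n-A^2)(y-u)\le\|x\|^2.$$

For $0<t<1$, the polynomial $\|x\|^2-tW(x)$ is therefore nonnegative. Its degree-two part has matrix $I_n-tA^2\succ0$, so the integration in Appendix B.2 yields

$$\mathbb E\,e^{tW(\xi)/2}\le\det(I_n-tA^2)^{-1/2}.$$

The remaining calculation follows Laurent & Massart (2000). For $s\in[0,1]$,

$$-\log(1-ts)=\sum_{k\ge1}\frac{t^ks^k}{k}\le s\Big(t+\frac{t^2}{2(1-t)}\Big).$$

Sum this over the eigenvalues of $A^2$ and apply Markov's inequality. Outside an event of probability at most $e^{-L}$,

$$\tfrac12W(\xi)\le\frac v2+\frac{tv}{4(1-t)}+\frac Lt=\frac v2+L+\frac{rv}4+\frac Lr,\qquad r=\frac t{1-t}.$$

Choose $t$ so that $r=2\sqrt{L/v}$. The right side becomes $v/2+\sqrt{vL}+L$, and summing the failure probabilities over $T$ proves the first inequality.

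For $a\in[0,1]$, we have $(1+a)(2-a)=\frac94-(a-\frac12)^2\le\frac94$, and hence

$$\frac a{1+a}\ge\frac49(2a-a^2).$$

Applying this to the eigenvalues of $A$, and using $v/2\le v$, proves the second inequality. □

### B.4 Proof of Proposition 4.2

*Proof.* Take $n=1$, $\sigma=1$, a single candidate of weight one, and $\delta=e^{-L}$ with $L\to\infty$. Then $\Theta=L+o(L)$. For fixed $b\in(0,1)$, set $x=\sqrt{2bL}$. Integrating the normal density over $[-x-1,-x]$ gives

$$\Pr(\xi\le-x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}=e^{-bL-o(L)}>\delta$$

for large $L$. It is therefore enough to make the assumed bound fail whenever $\xi\le-x$.

Suppose $C<1$. Choose $b\in(C,1)$, $A=1$ and $\mu=0$. The exposure is zero, and on $\{\xi\le-x\}$ we have

$$G=-\tfrac12\xi^2\le-bL<-C\Theta$$

for large $L$. This is a contradiction.

Suppose $C=1$ and $c>4/9$. Since $\frac{27}2c-5>1$, we can choose $b\in(0,1)$ with $(\frac{27}2c-5)b>1$. Take $A=\frac12$ and $\mu=3x$, so that the exposure is $E=\frac34\mu^2=\frac{27}2bL$. On $\{\xi\le-x\}$,

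$$G=\tfrac38\mu^2+\tfrac14\mu\xi-\tfrac18\xi^2\le\tfrac52x^2=5bL<cE-\Theta$$

for large $L$. This is again a contradiction. □

## C SCOPE AND LIMITATIONS

**Results covered.** We reprove and strengthen Theorem 3.2 of Anonymous (2027). That paper's projection comparison (Theorem 4.2) and validation certificate (Theorem 5.1) are separate statements and are not treated here.

**Model.** As in the original theorem, the noise is Gaussian, and the smoothers and weights do not depend on it. Matrices belonging to different candidates need not commute.

**Optimality.** Proposition 4.2 concerns constants that are valid at every confidence level, and its examples let $\delta\to0$. Better bounds may hold for a fixed $\delta$ or a particular smoother.
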